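# Exponentially Small Server Loads for Hierarchical Multi-task Learning with Linear Updates on Combination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical multi-task learning (MTL) system of Hu, Li, Cheng and Wu, in which $K$ users reach a server through $H$ relays and each user is connected to $r$ relays. Existing coded schemes let every relay decode all $K$ local updates. Their server loads, in units of one local update, tend to the uncoded value $K$ as $H/r$ grows. We consider linear global updates, given by an arbitrary mixing matrix over a finite field that is known to all nodes, and we let the length of the local updates grow. For the combination network with $H\ge 2r$, we give a lossless one-round scheme with downlink load at most $2^{1-r}K$ and uplink load at most $2^{2-r}K$ at the server. The load from relays to users is at most $2K$, instead of $K$. We also prove lower bounds that hold for all codes, for the worst mixing matrix. For fixed $r$ and $H\to\infty$, the downlink load is optimal including its constant, and the uplink load is optimal within a factor $1+O(\log r/r)$ for $r\ge3$. Both statements hold among all topologies with $r$ relays per user in which each relay serves a vanishing fraction of the users. The scheme needs very long local updates, so the results are information-theoretic.

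## I. Introduction

In distributed multi-task learning (MTL), each user trains a model of its own, and the relations among the tasks are used to improve all the models [2], [3]. At every iteration the users compute intermediate values (IVs), and a global update turns the $K$ IVs into $K$ different models. The server therefore has no single aggregate to return, and its traffic grows with $K$ in both directions.

Hu, Li, Cheng and Wu [1] proposed to relieve this bottleneck by coding in a network with a layer of $H$ relays. A user connected to $r$ relays gives all of them its IV in one transmission, which creates side information without replicating any training data. In their formulation, every relay recovers all IVs and then performs the global update. Under this requirement they showed that the optimal uplink and downlink loads between the relays and the server of a combination network are
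$$
\frac{K(H-r)}{H-1}\qquad\text{and}\qquad K-\frac{rK}{H}. \tag{1}
$$
For fixed $r$ and large $H$, both loads are close to the uncoded load $K$.

However, a user needs only its own model, it can assemble that model from the messages of several relays, and common global updates are linear. The question raised in [1] is how the hierarchy and the structure of MTL can be exploited together. We answer it for linear updates with a known mixing matrix, long IVs and many relays. The main contributions are as follows.

- We give a lossless scheme for every mixing matrix over every finite field, on every symmetric topology (Definition 1). If user $k$ is connected to $r_k\le H/2+1$ relays, the downlink load is at most $B=\sum_k2^{1-r_k}$, the uplink load is at most $2B$, and the relay-to-user load is at most $2K$. The scheme uses the same four transmissions as [1].
- We prove lower bounds for arbitrary topologies and arbitrary, possibly nonlinear, codes. If the average connectivity is bounded and each relay serves $o(K)$ users, some mixing matrix needs downlink load $B-o(K)$. Hence, for fixed $r$ and $H\to\infty$, the optimal worst-case downlink load of the combination network is $(2^{1-r}+o(1))K$, and no such topology with average connectivity $r$ does better. For $r\ge3$, the optimal worst-case uplink load of the combination network is $2^{2-r}K$ up to a factor $1+O(\log r/r)$.
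- A parameter of the scheme trades the server loads against the relay-to-user load. On a combination network with $r\ge3$ and $H\ge r^2$, the sum of all four loads can be made $(2+O(\log r/r))K$. The worst case needs at least $2K-1$, and the scheme of [1] uses about $4K$.

*Related Works:* Coded MTL was studied in [4], [1] and [5]. Cheng, Wang, Zhang and Wu [5] attain the lower bounds behind (1) for a large class of heterogeneous placements. These works allow nonlinear updates and require the nodes that perform the update to decode all IVs. Our results do not contradict their bounds, because we drop that requirement.

Coded distributed computing [6] and its version for linear aggregation [7] obtain a coding gain proportional to the replication factor. Brunero and Elia [8] obtain a binomial gain when each reducer is connected to several mappers. That gain is relative to a shuffle with a separate IV for each file–reducer pair, which in our setting is a baseline of order $K^2$. In multi-user linearly separable computation [9], [10], users also combine messages from several nodes, but those nodes exchange no information. Our downlink alone is an instance of linear computation broadcast [11], [12]. The generic results of [12] do not cover its uncoded, overlapping side information. For linear codes, it is a block-rigidity problem in the sense of [21] with a prescribed sparsity pattern.

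Our scheme uses Shamir sharing [13], packed sharing [14], and the idea of converting replicated data into shares [15]. Placing secrets at different evaluation points so that they can be packed is known in secure computation; see, e.g., [16]. The low-rank matrix in Lemma 1 comes from the polynomial method of [17], which has been used for index coding [18] and matrix non-rigidity [19]. The lower bounds build on the acyclic argument of [20].

Section II defines the problem, and Section III gives an example. Section IV presents the scheme and the main theorems. Section V compares the loads numerically, and Section VI concludes.

*Notations:* We write $[a]=\{1,\dots,a\}$ and $y^+=\max\{y,0\}$. For $z\in[H]$ and real $y\in[0,H]$, let
$$
p_z(y)=\prod_{j=0}^{z-1}\frac{(y-j)^+}{H-j}.
$$
Then $p_z(y)\le (y/H)^z$, and $p_z(y)=\binom yz/\binom Hz$ for integer $y$. The function $p_z$ is convex, being a product of nonnegative, nondecreasing convex functions.

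## II. System Model and Problem Definition

### A. Preliminary: Linear Global Updates

After its local update, user $k\in[K]$ holds an IV $\mathbf v_k\in\mathbb F_q^m$. It must obtain
$$
\mathbf w_k=\sum_{j=1}^K\Theta_{kj}\mathbf v_j , \tag{2}
$$
where the *mixing matrix* $\Theta\in\mathbb F_q^{K\times K}$ is known to all nodes. We make no assumption on its rank or sparsity.

The update of FedU [3] has this form, with $\Theta$ equal to the identity minus a multiple of a graph Laplacian. So does the update of MOCHA [2] with a quadratic regularizer, while the task-relationship matrix is held fixed. Fixed-point versions of these updates embed in a large enough prime field. We do not treat the cost of re-estimating or distributing $\Theta$.

### B. System Model

*1) Network Topology:* User $k$ is connected to a nonempty set $A_k\subseteq[H]$ of relays, and relay $i$ serves the users in $\mathcal N_i=\{k:i\in A_k\}$. Let $r_k=|A_k|$, and let $r$, $r_{\min}$ and $r_{\max}$ be the average, minimum and maximum of the $r_k$. Let $\sigma=\max_i|\mathcal N_i|/K$.

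**Definition 1 (Symmetric Topology).** A topology is *symmetric* if the number of users with $A_k=A$ depends only on $|A|$. If in addition all $r_k$ equal $r$, it is a *combination network*. In that case $\binom Hr$ divides $K$ and $\sigma=r/H$.

*2) Communication Model:* As in [1], an iteration has four noiseless transmissions.

1. Each user sends one message, a function of its IV, which all its relays receive.
2. Each relay sends the server a function of the messages it has received.
3. The server broadcasts a function $X_0$ of those messages to all relays.
4. Each relay $i$ sends one message, a function of everything it has received, to all users in $\mathcal N_i$.

Every user $k$ must recover $\mathbf w_k$ from the messages of its relays and $\mathbf v_k$, for all values of the IVs.

**Definition 2 (Communication Loads).** The loads $L_{\rm in}$, $L_{\rm up}$, $L_{\rm down}$ and $L_{\rm out}$ are the total message lengths in the four transmissions, divided by the length of one IV. A tuple of loads is *achievable* for $\Theta$ if, for every $\varepsilon>0$, there are an $m$ and a scheme whose loads exceed those of the tuple by at most $\varepsilon$. We write $L^*_{\rm up}$ and $L^*_{\rm down}$ for the maximum over $\Theta$ of the least achievable uplink and downlink load, respectively, when the other three loads are unrestricted.

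**Example 1 (Existing Schemes).** Uncoded forwarding has all four loads equal to $K$. On a combination network, the scheme of [1] has $L_{\rm in}=L_{\rm out}=K$ and the server loads (1).

## III. A Motivating Example

Consider $H=4$ relays and $K=6$ users, one for each pair $A$ of relays. Then (1) gives $(L_{\rm up},L_{\rm down})=(4,3)$. Let $\bar A$ be the complement of $A$, and let the server broadcast
$$
X_0=\sum_A\Theta_{\bar A,A}\mathbf v_A .
$$
It obtains $X_0$ from three partial sums sent by relays 1, 2 and 3. The difference $\mathbf w_A-X_0$ does not involve $\mathbf v_{\bar A}$, and every other IV is known to a relay in $A$. So $\mathbf w_A$ is a sum of two vectors, one computable at each relay of $A$. This gives $(L_{\rm up},L_{\rm down})=(3,1)$ with $L_{\rm out}=2K$.

When $H$ is large, almost no two users share a relay, and a different idea is needed. Suppose four users, connected to the relays $\{i,5\}$ for $i\in[4]$, want symbols $u_1,\dots,u_4$. Take distinct points $\alpha_1,\dots,\alpha_4,\beta_1,\beta_2$, and let $f$ be the polynomial of degree at most 3 with $f(\alpha_i)=u_i$.

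Assume that $f(\beta_1)$ and $f(\beta_2)$ are Shamir-shared among relays $1,\dots,4$. That is, for $l=1,2$ there is a polynomial $g_l$ of degree at most 2 with $g_l(\beta_l)=f(\beta_l)$, and relay $i$ knows $g_l(\alpha_i)$. Put
$$
F(x)=\frac{x-\beta_2}{\beta_1-\beta_2}\,g_1(x)+\frac{x-\beta_1}{\beta_2-\beta_1}\,g_2(x),
$$
and let relay $i$ send $F(\alpha_i)$. The polynomial $f-F$ has degree at most 3 and vanishes at $\beta_1$ and $\beta_2$, so two further values determine it. These two values serve all four users, and they can be delivered through the common relay 5.

Thus four symbols owed to pairs of relays have become two symbols owed to one relay. With $r$ relays per user, the step can be repeated $r$ times, and only a fraction $2^{-r}$ is left for the server. A mirror image of this procedure creates the Shamir shares, at the same cost. The remaining difficulty is that each step needs its shares at a particular set of relays. Lemma 1 below shows that shares can be moved at negligible cost.

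## IV. The Proposed Coded Scheme

Fix a symmetric topology, a mixing matrix $\Theta$, and a real number $\kappa$ with
$$
0<\kappa\le H-r_{\max}+1. \tag{3}
$$
Every user sends its IV uncoded, so $L_{\rm in}=K$.

**Parameters:** Let $n$ be a power of the characteristic of $\mathbb F_q$, and put
$$
\Delta=\lceil n^{2/3}\rceil,\qquad \varepsilon_n=2e^{-\Delta^2/(2n)},\qquad s=\lfloor \kappa n/H\rfloor,\qquad s'=s-(4H+1)\Delta .
$$
We will let $n\to\infty$ with the network fixed. Then $\varepsilon_n\to0$, and both $s/n$ and $s'/n$ tend to $\kappa/H$. We assume that $n$ is large enough that $s'\ge1$.

By grouping symbols, regard the IVs as vectors over an extension $\mathbb F'$ of $\mathbb F_q$ with more than $n$ elements. This changes neither (2) nor the loads. Let $P$ be an additive subgroup of $\mathbb F'$ of order $n$, and let $Q=\beta_0+P$ be another coset. Fix $M,M'\subseteq Q$ with $|M|=s$ and $|M'|=s'$.

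**Shared Packets:** A *form* is an $\mathbb F'$-linear function of the symbols of all IVs. Let $\mathcal W_i$ be the space of forms that involve only the IVs of $\mathcal N_i$. We design the broadcast by *publishing* forms one after another, and $\Pi$ denotes the span of the forms published so far. Relay $i$ *knows* a form if it lies in $\mathcal W_i+\Pi$.

The order of publication is only a design device, since all published forms are sent together in $X_0$. All the properties defined below are preserved when $\Pi$ grows.

A *committee* is a map $c:P\to[H]$, and $\mathcal C$ is the set of all $H^n$ committees. A polynomial $g(x)$ whose coefficients are forms is *$c$-local* if relay $c(\alpha)$ knows $g(\alpha)$ for every $\alpha\in P$. For $\beta\in Q$ and $d\ge0$, define
$$
\mathcal S_d(c,\beta)=\{g(\beta): g\text{ is $c$-local and }\deg g\le d\}.
$$
This is a linear space that contains $\Pi$ and increases with $d$.

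A *packet* is a vector $u=(u_e)_{e\in\mathcal C}$ of $H^n$ forms. We cut all IVs, and hence all models, into packets in the same way. The terms "knows" and "$c$-local" apply entrywise to packets and to polynomials with packet coefficients.

**Definition 3 (Shared and Spread Packets).** A packet $u$ is *$d$-shared at $(c,\beta)$* if $u_e\in\mathcal S_d(c,\beta)$ for all $e\in\mathcal C$. It is *$d$-spread* if $u_e\in\mathcal S_d(e,\beta_0)$ for all $e\in\mathcal C$.

Published packets are $d$-spread for every $d$. Linear combinations of $d$-spread packets are $d$-spread.

**Lemma 1 (Exchange).** *Fix $\beta\in Q$ and a family $(u^c)_{c\in\mathcal C}$ of $H^n$ packets. Each of the following can be arranged by publishing at most $\varepsilon_nH^{2n}$ forms, which is a fraction $\varepsilon_n$ of the size of the family.*

*(a) If every $u^c$ is $d$-shared at $(c,\beta)$, then every $u^c$ becomes $(d+\Delta)$-spread.*

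*(b) If every $u^c$ is $d$-spread, then every $u^c$ becomes $(d+\Delta)$-shared at $(c,\beta)$.*

**Lemma 2 (Completion).** *Let $f$ be a $c$-local polynomial with packet coefficients and degree less than $n$, and let $d\ge n-s$. If $f(\beta)$ is $d$-shared at $(c,\beta)$ for every $\beta\in M$, then this holds for every $\beta\in Q$.*

*Proof:* See Appendix A for both lemmas. ∎

**Grouping:** Let $K_z$ be the number of users with $r_k=z$. We treat each $z$ with $K_z>0$ separately, in levels $z,z-1,\dots,0$. At level $j$, every $j$-subset of $[H]$ has a list of packets, and all these lists have the same length.

Suppose the lists at level $j+1$ have length $R(j+1)nH^{n-1}$ for an integer $R$. Form one *group* $(D,c,\rho)$ for each $j$-subset $D\subseteq[H]$, each $c\in\mathcal C$ and each $\rho\in[R]$. For this group, put
$$
P_D=\{\alpha\in P:c(\alpha)\in D\},\qquad n_D=|P_D| .
$$
The group has a slot for each $\alpha\in P\setminus P_D$. We fill it with a packet $u_\alpha$ from the list of $D\cup\{c(\alpha)\}$. A given $(j+1)$-set can be written as $D\cup\{i\}$ in $j+1$ ways, and $nH^{n-1}$ pairs $(c,\alpha)$ satisfy $c(\alpha)=i$. So the slots can be filled using every packet exactly once.

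Each group will place $(b-n_D)^+$ new packets in the level-$j$ list of $D$. Here $b=s$ in the uplink construction and $b=n-s'$ in the downlink construction. By symmetry, the new lists have equal lengths.

Let $T_j$ be the total number of packets at level $j$, and let $\Gamma_j$ be the number of groups that produce them. We divide both by the number of packets in one IV. With $Z_j$ binomial with parameters $n$ and $j/H$,
$$
n\Gamma_j=\frac{H}{H-j}\,T_{j+1},\qquad T_j=\Gamma_j\,\mathrm E\big[(b-Z_j)^+\big]. \tag{4}
$$
If $b/n\to y/H$ and $T_z=K_z$, the law of large numbers gives
$$
\frac{T_j}{T_{j+1}}\to\frac{(y-j)^+}{H-j},\qquad T_0\to K_z\,p_z(y). \tag{5}
$$
The ratios $T_j/T_{j+1}$ are rational and do not depend on $m$. For each $n$ we can therefore choose $m$ so that all divisibility requirements in this section hold.

**Uplink Communication:** This construction makes all IV packets spread. The level-$z$ list of $A$ consists of the IV packets of the users with $A_k=A$. At every level, each relay in a set will be able to compute the list of that set from its own IVs.

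Consider a group $(D,c,\rho)$. Let $f$ be the Lagrange interpolant with $f(\alpha)=u_\alpha$ for $\alpha\in P\setminus P_D$ and with $f=0$ at $\min\{s,n_D\}$ points of $M$. There are at most $n$ conditions, so $\deg f<n$. Every relay in $D$ can compute all the $u_\alpha$, and hence $f$, from its own IVs. Relay $c(\alpha)$ can compute $u_\alpha$. Thus $f$ is $c$-local. We place the values of $f$ at the other $(s-n_D)^+$ points of $M$ in the list of $D$.

Each relay uploads its level-1 list. The server computes the level-0 packets from these lists, and we publish them. By (4) and (5), the published and uploaded amounts are
$$
T_0\to K_z\,p_z(\kappa)\qquad\text{and}\qquad T_1=\frac ns\,T_0\to\frac H\kappa K_z\,p_z(\kappa). \tag{6}
$$

We now show by induction on $j$ that, using Lemma 1, all level-$j$ packets can be made $(n-s+2j\Delta)$-spread. The level-0 packets are published, so this holds for $j=0$. Suppose the level-$j$ packets are $d$-spread, where $d=n-s+2j\Delta$, and consider the groups with $|D|=j$.

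1. For $\beta\in M$, the packet $f(\beta)$ is zero or a level-$j$ packet, so it is $d$-spread.
2. For fixed $(D,\rho,\beta)$, these packets form a family indexed by $c\in\mathcal C$. Lemma 1(b) makes $f(\beta)$ $(d+\Delta)$-shared at $(c,\beta)$ for all $\beta\in M$.
3. By Lemma 2, the same holds for all $\beta\in Q$.
4. Lemma 1(a), applied for each $(D,\rho,\beta)$, makes $f(\beta)$ $(d+2\Delta)$-spread for all $\beta\in Q$.

Since $\deg f<n=|Q|$, each $u_\alpha=f(\alpha)$ is a linear combination of the values of $f$ on $Q$. Hence it is $(d+2\Delta)$-spread, which completes the induction.

After doing this for every $z$, all IV packets are $d_1$-spread, where $d_1=n-s+2H\Delta$. By (2), **all packets of all models $\mathbf w_k$ are $d_1$-spread as well**. This is the only step in which $\Theta$ appears.

**Downlink Communication:** We start new lists. The level-$z$ list of $A$ now consists of the model packets of the users with $A_k=A$. We will ensure that the level-$j$ packets are $(d_1+2(z-j)\Delta)$-spread. We will also ensure that, for nonempty $A$, every user connected to all relays of $A$ can decode the list of $A$.

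Suppose the level-$(j+1)$ packets are $d$-spread, with $d=d_1+2(z-j-1)\Delta$. For a group $(D,c,\rho)$, let $f$ be the polynomial of degree less than $n$ with $f(\alpha)=u_\alpha$ on $P\setminus P_D$ and $f=0$ on $P_D$. All values of $f$ are $d$-spread.

Apply Lemma 1(b) for each $(D,\rho)$ and each $\beta\in M'$. In every group we obtain $c$-local polynomials $g_\beta$ with $g_\beta(\beta)=f(\beta)$ and degree at most $d+\Delta\le n-s'$. Let $\lambda_\beta$, $\beta\in M'$, be the Lagrange basis polynomials of $M'$, which have degree $s'-1$. Put
$$
F=\sum_{\beta\in M'}\lambda_\beta\,g_\beta,\qquad h=f-F. \tag{7}
$$
Then $F$ is $c$-local, both $F$ and $h$ have degree less than $n$, and $h$ vanishes on $M'$.

For $\beta'\in Q$, the polynomial $\sum_\beta\lambda_\beta(\beta')g_\beta(x)$ is $c$-local, has degree at most $d+\Delta$, and takes the value $F(\beta')$ at $\beta'$. Thus $F(\beta')$ is $(d+\Delta)$-shared at $(c,\beta')$. Lemma 1(a), applied for each $(D,\rho,\beta')$, makes it $(d+2\Delta)$-spread. The same then holds for $h(\beta')$. We place the values of $h$ at $(n-s'-n_D)^+$ points of $Q\setminus M'$ in the list of $D$.

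The level-0 packets are published; we explain below how the server obtains them. The relays transmit as follows.

- If $D=\emptyset$, then $h$ is determined by its $s'$ zeros and its $n-s'$ published values. Relay $c(\alpha)$ computes $u_\alpha=F(\alpha)+h(\alpha)$ and sends it, for each $\alpha\in P$.
- If $D\ne\emptyset$, relay $c(\alpha)$ sends $F(\alpha)$, for each $\alpha\in P$.

Decoding proceeds by induction on the level. The level-1 packets are sent directly. For $D\ne\emptyset$ and $\alpha\notin P_D$, consider a user connected to all relays of $D\cup\{c(\alpha)\}$. It knows that $h=0$ on $M'$. It knows $h=-F$ on $P_D$, because it hears the relays in $D$. By induction it knows the values of $h$ in the list of $D$. These are at least $n$ values, so the user can interpolate $h$. It also hears $F(\alpha)$, and so it recovers $u_\alpha=F(\alpha)+h(\alpha)$. At level $z$, this shows that every user obtains its model.

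Here $b/n\to(H-\kappa)/H$, so the level-0 packets amount to
$$
T_0\to K_z\,p_z(H-\kappa). \tag{8}
$$
Each group sends $n$ packets to the users. Let $\bar T_j=\lim_n T_j$. By (3) we have $j\le H-\kappa$ for all $j<z$, so (5) gives $\bar T_{j+1}-\bar T_j=\kappa\bar T_{j+1}/(H-j)$. By (4), the relay-to-user load tends to
$$
\sum_{j=0}^{z-1}\frac{H}{H-j}\,\bar T_{j+1}=\frac H\kappa(\bar T_z-\bar T_0)\le\frac H\kappa K_z. \tag{9}
$$

**Completing the Uplink:** We check, in the order of publication, that the server can compute every published form from messages that depend only on the relays' own IVs. This has been done for the packets in (6). Two kinds of forms remain.

The first kind are the forms published by Lemma 1. That lemma is applied to at most $2n$ packets per group and, below, once to each packet in (8). By (4) and (5), these forms have total normalized size $O(\varepsilon_n)$ for the fixed network. Every form is a sum of $H$ forms, one from each $\mathcal W_i$, and the relays upload these summands. The added uplink and downlink loads therefore tend to zero.

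The second kind are the packets in (8), which are $(d_1+2z\Delta)$-spread. Before publishing them, divide them into batches indexed by $\mathcal C\times M'$. Lemma 1(b) makes the packet with index $(c,\beta)$ equal to $g_\beta(\beta)$ for a $c$-local polynomial $g_\beta$ of degree at most $d_1+(2z+1)\Delta\le n-s'$.

For each batch and each $c$, define $F$ as in (7). It is $c$-local, so $F(\alpha)$ is the sum of a part in $\mathcal W_{c(\alpha)}$ and a part in the current $\Pi$. Relay $c(\alpha)$ uploads the first part, and the server can already compute the second. The server interpolates $F$ from its $n$ values on $P$ and reads off the $s'$ packets on $M'$. The uplink cost is $n/s'\to H/\kappa$ per packet.

Summing (6), (8) and (9) over $z$, we have proved the following theorem.

**Theorem 1.** *Consider a symmetric topology and a real $\kappa$ with $0<\kappa\le H-r_{\max}+1$. Let*
$$
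\Phi(\kappa)=\sum_{k=1}^K\big(p_{r_k}(\kappa)+p_{r_k}(H-\kappa)\big).
$$
*For every finite field and every mixing matrix, the loads*
$$
(L_{\rm in},L_{\rm up},L_{\rm down},L_{\rm out})=\Big(K,\ \frac H\kappa\Phi(\kappa),\ \Phi(\kappa),\ \frac H\kappa K\Big)
$$
*are achievable. In particular, if $r_{\max}\le H/2+1$, the choice $\kappa=H/2$ shows that $(K,2B,B,2K)$ is achievable, where $B=\sum_k2^{1-r_k}$.*

**Remark 1.** The topology need not be designed. Suppose each user independently chooses a uniformly random set of $r$ relays, with $H$ fixed and $K\to\infty$. With probability tending to one, adding $o(K)$ virtual users with zero IVs gives a combination network. The loads of Theorem 1 are then achievable up to $o(K)$.

The next theorem gives lower bounds for every topology and every code.

**Theorem 2.** *For an arbitrary topology and any finite field, let $B=\sum_k2^{1-r_k}$ and $\gamma=(r\sigma)^{1/3}$. Then*
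$$
L^*_{\rm down}\ge B-2\gamma K\ge(2^{1-r}-2\gamma)K .
$$
*For every odd positive integer $J\le r_{\min}$, with $\theta=1-\big(\frac{J-1}{J+1}\big)^{r_{\min}}$,*
$$
L^*_{\rm up}\ge\frac{2J}{J+1}\,(\theta B-2J\gamma K).
$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *Fix an integer $r\ge1$. On combination networks with $H\to\infty$,*
$$
\lim\frac{L^*_{\rm down}}{K}=2^{1-r},
$$
*and, for $r\ge3$,*
$$
\Big(1-O\Big(\frac{\log r}{r}\Big)\Big)2^{2-r}\le\liminf\frac{L^*_{\rm up}}K\le\limsup\frac{L^*_{\rm up}}K\le2^{2-r}.
$$
*Both upper bounds are achieved together, with $L_{\rm in}=K$ and $L_{\rm out}\le2K$. The downlink lower bound holds for every sequence of topologies with average connectivity $r$ and $\sigma\to0$. The uplink lower bound holds for every such sequence in which all $r_k$ equal $r$.*

*Proof:* The upper bounds follow from Theorem 1. The lower bounds follow from Theorem 2, since $\gamma\to0$. For the uplink, take the largest odd $J\le r/\ln r$. Then $\theta\ge1-e^{-r/J}\ge1-1/r$ and $J/(J+1)=1-O(\log r/r)$. ∎

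For combination networks the bounds are also close at finite $H$, and a typical mixing matrix is almost as hard as the worst one.

**Theorem 3.** *For a combination network with $H>2r$,*
$$
2K\,p_r\Big(\frac{H-1}2\Big)\le L^*_{\rm down}\le 2K\,p_r\Big(\frac H2\Big),
$$
*and the ratio of the two bounds is at most $\sqrt{H/(H-2r)}$. If $H$ is even and all square submatrices of $\Theta$ are nonsingular, then the uplink and downlink loads of Theorem 1 with $\kappa=H/2$ are each within a factor 2 of the optimum for that $\Theta$.*

*Proof:* See Appendix C. ∎

A larger $\kappa$ brings the relay-to-user load close to $K$ while keeping the server loads small.

**Corollary 2.** *On a combination network with $r\ge3$ and $H\ge r^2$, every mixing matrix admits achievable loads with*
$$
L_{\rm in}+L_{\rm up}+L_{\rm down}+L_{\rm out}\le\big(2+O(\log r/r)\big)K .
$$
*On every topology with $K\ge2$, some mixing matrix forces this sum to be at least $2K-1$.*

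*Proof:* Put $y=(\ln r)/r\le1/e$ and $\kappa=(1-y)H$, which satisfies (3). Then $\Phi(\kappa)\le K((1-y)^r+y^r)\le2K/r$ and $H/\kappa=1+O(\log r/r)$.

For the lower bound, let user $k$ want $\mathbf v_{k+1}$, with indices modulo $K$. Each IV is wanted by another user, so $L_{\rm in}\ge K$. When $\mathbf v_1=0$, the relay-to-user messages determine $\mathbf v_2,\dots,\mathbf v_K$ in turn, so $L_{\rm out}\ge K-1$. ∎

**Remark 2.** Some assumption on the topology is necessary in Theorem 1. Suppose the users are divided equally among the $H$ sets of $r<H$ cyclically consecutive relays. Lemmas 3 and 4 of Appendix B, with $\tau(i)=i$ and $\mathcal R=\mathcal T=[K]$, give $L^*_{\rm down}\ge K(1-(2r-1)/H)$. Indeed, at most $2r-1$ of these sets contain a given relay or wrap around. Two topologies with the same user and relay degrees can therefore have optimal loads that differ by a factor close to $2^{r-1}$.

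## V. Numerical Comparison

The table evaluates the formulas for a combination network with $H=100$ and $\kappa=50$. All loads are divided by $K$. The entries for Theorem 1 are limits for long IVs, and are not measurements of an implementation.

| $r$ | Downlink, [1] | Downlink, Thm. 1 | Lower bound, Thm. 3 | Uplink, [1] | Uplink, Thm. 1 |
|---|---|---|---|---|---|
| 2 | 0.980 | 0.495 | 0.485 | 0.990 | 0.990 |
| 3 | 0.970 | 0.242 | 0.235 | 0.980 | 0.485 |
| 5 | 0.950 | 0.0563 | 0.0534 | 0.960 | 0.113 |
| 10 | 0.900 | 0.00119 | 0.00106 | 0.909 | 0.00237 |

The choice $\kappa=H/2$ nearly doubles the relay-to-user load, so it suits systems whose bottleneck is the server. If all four transmissions are equally expensive, a larger $\kappa$ is better. For $r=10$ and $\kappa=80$, the normalized loads are $(1,\,0.119,\,0.095,\,1.25)$. Their sum is $2.46$, compared with $3.81$ for the scheme of [1].

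## VI. Conclusion

We studied hierarchical MTL with a known linear global update and long IVs. On combination networks with fixed $r$ and many relays, the optimal worst-case downlink load is asymptotically $2^{1-r}K$, so each additional relay per user halves it. For large $r$, the optimal uplink load is about twice the downlink load.

The scheme is far from practical, since a single packet has $H^n$ symbols and the network has at least $\binom Hr$ users. It remains open how much of the gain survives with short IVs or with fewer users. It is also open whether the optimal downlink load can be reached with $L_{\rm out}=K$.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

If two committees $c$ and $c'$ differ in at most $\Delta$ positions, then
$$
\mathcal S_d(c,\beta)\subseteq\mathcal S_{d+\Delta}(c',\beta). \tag{10}
$$
Indeed, multiplying a $c$-local polynomial by $\prod_{\alpha:\,c(\alpha)\ne c'(\alpha)}\frac{x-\alpha}{\beta-\alpha}$ makes it $c'$-local and preserves its value at $\beta$.

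Next, write $\beta=\beta_0+\eta$ with $\eta\in P$. The substitution $g(x)\mapsto g(x+\eta)$ shows that $\mathcal S_d(c,\beta)=\mathcal S_d(c(\cdot+\eta),\beta_0)$. The map $c\mapsto c(\cdot+\eta)$ permutes $\mathcal C$, so after reindexing the family we may assume $\beta=\beta_0$. Write $\mathcal S_d(c)=\mathcal S_d(c,\beta_0)$. It suffices to prove the following claim.

*Claim. If $u(c,e)\in\mathcal S_d(c)$ for all $c,e\in\mathcal C$, then after publishing at most $\varepsilon_nH^{2n}$ forms, $u(c,e)\in\mathcal S_{d+\Delta}(e)$ for all $c,e$.*

Part (a) is the claim for $u(c,e)=u^c_e$, and part (b) is the claim for $u(c,e)=u^e_c$.

Call two pairs $(c,e)$ equivalent if one arises from the other by exchanging $c(\alpha)$ and $e(\alpha)$ at some positions $\alpha$. Consider a class in which the two committees differ in $\ell\le n$ positions. Its members can be written as $(c_y,e_y)$ with $y\in\{0,1\}^\ell$. The committees $c_y$ and $c_{y'}$ differ in $\delta(y,y')$ positions, where $\delta$ is the Hamming distance. Also $e_y=c_{\bar y}$, where $\bar y$ is the complement of $y$. We show that $\varepsilon_n2^\ell$ forms suffice for this class.

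If $\ell\le\Delta$, then (10) applies and nothing needs to be published. Otherwise put $a=\lfloor(\ell-\Delta)/2\rfloor$ and define
$$
E(y,y')=\begin{cases}\dfrac1{a!}\displaystyle\prod_{i=1}^a\Big(i-\frac{\delta(y,y')}2\Big)&\text{if }\delta(y,y')\text{ is even},\\[2mm]0&\text{otherwise.}\end{cases}
$$
This is an integer matrix, because $a!$ divides any product of $a$ consecutive integers. Its diagonal entries are 1, and its entries vanish when $1\le\delta(y,y')\le2a+1$. Since $2a+2>\ell-\Delta$, every nonzero off-diagonal entry satisfies
$$
\delta(y',\bar y)=\ell-\delta(y,y')<\Delta. \tag{11}
$$

The matrix $E$ has two diagonal blocks, one for each parity of the weight of $y$. Within a block, each row is a polynomial of degree at most $a$ in the bits of $y'$. By Hoeffding's inequality, the rank of $E$ over the rationals is therefore at most
$$
2\sum_{i\le a}\binom\ell i\le2\cdot2^\ell e^{-\Delta^2/(2\ell)}\le\varepsilon_n2^\ell .
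$$
The rank of an integer matrix over $\mathbb F'$ is at most its rank over the rationals. So by publishing at most $\varepsilon_n2^\ell$ forms, we can put $\sum_{y'}E(y,y')\,u(c_{y'},e_{y'})$ in $\Pi$ for every $y$.

Now $u(c_y,e_y)$ is an element of $\Pi$ plus a linear combination of forms $u(c_{y'},e_{y'})\in\mathcal S_d(c_{y'})$ with $y'$ satisfying (11). By (10), all these terms lie in $\mathcal S_{d+\Delta}(c_{\bar y})=\mathcal S_{d+\Delta}(e_y)$. The classes partition the $H^{2n}$ pairs, so the claim follows. ∎

### B. Proof of Lemma 2

For $\beta\in M$, choose a $c$-local polynomial $g_\beta$ of degree at most $d$ with $g_\beta(\beta)=f(\beta)$. Let $\mu_\beta$, $\beta\in M$, be the Lagrange basis polynomials of $M$, and let $\pi(x)=\prod_{\beta\in M}(x-\beta)$. The polynomial $f-\sum_\beta\mu_\beta g_\beta$ is $c$-local and vanishes on $M$. Hence it equals $\pi g$ for a polynomial $g$ with
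$$
\deg g\le\max\{n-1,\ s-1+d\}-s\le d .
$$
Since $\pi$ has no zero in $P$, the polynomial $g$ is also $c$-local. For any $\beta'\in Q$, the polynomial
$$
\pi(\beta')\,g(x)+\sum_{\beta\in M}\mu_\beta(\beta')\,g_\beta(x)
$$
is $c$-local, has degree at most $d$, and takes the value $f(\beta')$ at $x=\beta'$. ∎

## Appendix B: Proof of Theorem 2

A *chain* of length $\nu$ is a sequence of pairs of users $(k_1,j_1),\dots,(k_\nu,j_\nu)$ such that the $k_l$ are distinct, the $j_l$ are distinct, and $A_{k_l}\cap A_{j_{l'}}=\emptyset$ whenever $l\le l'$.

**Lemma 3.** *Suppose $\mathbf w_{k_l}=\mathbf v_{j_l}$ along a chain of length $\nu$. Then every scheme has $L_{\rm down}\ge\nu$, and the relays in $\bigcup_lA_{j_l}$ have total uplink load at least $\nu$.*

*Proof:* Set all IVs other than $\mathbf v_{j_1},\dots,\mathbf v_{j_\nu}$ to zero. Everything available to user $k_l$ is a function of $X_0$ and the IVs of the users that share a relay with it, including itself. Each of these IVs is zero or one of $\mathbf v_{j_1},\dots,\mathbf v_{j_{l-1}}$. By induction on $l$, the broadcast $X_0$ determines all $\nu$ IVs, so it takes at least $q^{m\nu}$ values. The relays outside $\bigcup_lA_{j_l}$ send constant messages, so $X_0$ is a function of the messages of the other relays. ∎

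**Lemma 4.** *Let $\tau:[H]\to[N]$ be a labeling of the relays. Let $a_k$ and $b_k$ be the smallest and largest labels on $A_k$. For any sets of users $\mathcal R$ and $\mathcal T$, there is a chain in $\mathcal R\times\mathcal T$ of length at least $\min_{t\in[N]}C_t$, where*
$$
C_t=|\{k\in\mathcal R:b_k<t\}|+|\{j\in\mathcal T:a_j>t\}| .
$$

*Proof:* Form a bipartite graph by joining $k\in\mathcal R$ to $j\in\mathcal T$ when $b_k<a_j$. A matching, sorted by increasing $b_k$, is a chain, because $b_{k_l}\le b_{k_{l'}}<a_{j_{l'}}$ for $l\le l'$.

Consider any vertex cover. If it contains all of $\mathcal R$, its size is at least $C_N$. Otherwise, let $t$ be the least $b_k$ over the uncovered $k\in\mathcal R$. The cover then contains every vertex counted by $C_t$. König's theorem gives a matching of the required size. ∎

We now prove Theorem 2. The bounds are trivial for $\gamma>1$, so assume $\gamma\le1$. Put
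$$
W=\lceil1/\gamma\rceil\le2/\gamma,\qquad N=JW,\qquad h=\frac{(J+1)W}2,\qquad y=\frac hN=\frac{J+1}{2J}.
$$
Give the relays independent uniform labels $\tau(i)\in[N]$. For $\rho\in\{0,\dots,J-1\}$, let $\tau_\rho(i)\in[N]$ be congruent to $\tau(i)-\rho W$ modulo $N$. With $a_k$ and $b_k$ computed from $\tau_\rho$, define
$$
\mathcal R_\rho=\{k:a_k\le W,\ b_k\le h\},\qquad \mathcal T_\rho=\{k:a_k>N-h\}.
$$
Let $C_{\rho,t}$ be the corresponding quantity in Lemma 4.

*Expectation.* Put $\xi=\min\{t-1,h\}/N$ and $\xi'=\min\{N-t,h\}/N$. Since $\xi\le y$, we have $(\xi-1/J)^+\le\xi(J-1)/(J+1)$. A user with $r_k=z$ therefore contributes to $\mathrm E[C_{\rho,t}]$ the amount
$$
\xi^z-\big((\xi-1/J)^+\big)^z+\xi'^z\ \ge\ \theta\,(\xi^z+\xi'^z).
$$
If $\xi=y$ or $\xi'=y$, then $\xi^z+\xi'^z\ge2^{-z}(1+1/J)^z\ge2^{1-z}$, because $z\ge J$. Otherwise $\xi+\xi'=1-1/N$, and convexity gives
$$
\xi^z+\xi'^z\ge2^{1-z}(1-1/N)^z\ge2^{1-z}-1/N ,
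$$
where we used $z2^{1-z}\le1$. Hence $\mathrm E[C_{\rho,t}]\ge\theta B-K/N$.

*Concentration.* The events $b_k<t$ and $a_k>t$ are disjoint. So $C_{\rho,t}$ is a sum of $K$ indicators, the $k$-th of which depends only on the labels on $A_k$. At most $\sum_i|\mathcal N_i|^2\le r\sigma K^2$ ordered pairs of users share a relay. It follows that $\mathrm{Var}(C_{\rho,t})\le\gamma^3K^2/4$.

Summing over the $JN$ pairs $(\rho,t)$, we find a labeling whose total squared deviation is at most $JN\gamma^3K^2/4$. For this labeling, every $C_{\rho,t}$ is at least
$$
\theta B-\frac KN-\frac K2\sqrt{JN\gamma^3}\ \ge\ \theta B-2J\gamma K=:\nu_0 .
$$
By Lemma 4, for each $\rho$ there is a chain in $\mathcal R_\rho\times\mathcal T_\rho$ of length at least $\nu_0$.

*The mixing matrix.* Divide the labels of $\tau$ into $J$ consecutive cells of size $W$, numbered from 0 modulo $J$. A user in $\mathcal R_\rho$ has a label in cell $\rho$, and all its labels lie in the cells $\rho,\dots,\rho+(J-1)/2$. If it also belonged to $\mathcal R_{\rho'}$ with $\rho'\ne\rho$, then both $\rho'-\rho$ and $\rho-\rho'$ would have residues in $\{1,\dots,(J-1)/2\}$. This is impossible, since these residues sum to $J$.

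The sets $\mathcal R_\rho$ are thus disjoint. We can therefore choose one matrix $\Theta$, with entries 0 and 1, such that $\mathbf w_k=\mathbf v_j$ for every pair $(k,j)$ in all $J$ chains.

For $J=1$ we have $\theta=1$, and Lemma 3 gives $L_{\rm down}\ge B-2\gamma K$. Jensen's inequality gives $B\ge2^{1-r}K$.

For general $J$, Lemma 3 shows that the relays with $\tau_\rho(i)>N-h$ have total uplink load at least $\nu_0$, for each $\rho$. Every relay satisfies this condition for exactly $(J+1)/2$ values of $\rho$. Summing over $\rho$ gives $\frac{J+1}2L_{\rm up}\ge J\nu_0$. ∎

## Appendix C: Proof of Theorem 3

The upper bound is Theorem 1 with $\kappa=H/2$. For the lower bound, apply Lemma 4 with $\tau(i)=i$ and $\mathcal R=\mathcal T=[K]$. By the convexity of $p_r$,
$$
C_t=K\big(p_r(t-1)+p_r(H-t)\big)\ge2K\,p_r\Big(\frac{H-1}2\Big).
$$
Choose $\Theta$ with $\mathbf w_k=\mathbf v_j$ along the resulting chain, and apply Lemma 3. Since $a(a-2)\le(a-1)^2$, the squared ratio of the two bounds is
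$$
\prod_{j=0}^{r-1}\Big(\frac{H-2j}{H-2j-1}\Big)^2\le\prod_{j=0}^{r-1}\frac{H-2j}{H-2j-2}=\frac H{H-2r}.
$$

For the last statement, split the relays into two halves. Let $\mathcal K_1$ and $\mathcal K_2$ be the sets of users whose relays all lie in the first and second half, respectively. Each has size $\nu=Kp_r(H/2)$.

Set the IVs outside $\mathcal K_2$ to zero. The models of the users in $\mathcal K_1$ are then functions of $X_0$ alone. The submatrix of $\Theta$ on $\mathcal K_1\times\mathcal K_2$ is nonsingular, so $X_0$ determines all IVs of $\mathcal K_2$. Hence $L_{\rm down}\ge\nu$, and the second half of the relays has uplink load at least $\nu$. The same argument applies to the first half, so $L_{\rm up}\ge2\nu$. Theorem 1 achieves $(L_{\rm up},L_{\rm down})=(4\nu,2\nu)$. ∎
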